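# An Exact Reparameterization Framework for Discrete Random Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterization trick turns one backward pass into an unbiased gradient of an expected loss. It is generally regarded as unavailable for discrete variables: existing relaxations are biased, are exact only up to a finite polynomial degree, or need a score-function correction. In this paper, we show that the obstruction disappears when the relaxed samples may be complex. Every finite computation graph of finitely supported variables, with real-analytic probabilities and loss, has an exact reparameterization. For a layer of independent variables, we construct an unbiased one-pass estimator whose variance per coordinate is bounded independently of the dimension. Among all adaptive algorithms using noisy gradients, it is asymptotically minimax optimal, including the constant. Finally, we determine the cost of staying on the real line. For binary variables, the optimal constant is exactly $(2K-1)^2$ at interaction order $K$, is $\Theta(K^2)$ at polynomial degree $K$, and is infinite for holomorphic losses.

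## 1 Introduction

Discrete random variables appear in latent variable models, conditional computation and quantized networks. Training such models requires the gradient of an expected loss $\mathbb E f(X)$ with respect to the parameters of the law of $X$. For continuous variables, one writes $X$ as a differentiable function of the parameters and of fixed noise, and then backpropagates (Kingma and Welling 2014; Rezende et al. 2014).

Bengio et al. (2013) asked whether one can also backpropagate through discrete stochastic units. The available answers each give something up. The straight-through estimator and Gumbel-Softmax (Jang et al. 2017; Maddison et al. 2017) are biased. ReinMax (Liu et al. 2023) is accurate to second order. REBAR (Tucker et al. 2017) removes the bias by adding a score-function term. He and Wu (2026) show that, for common discrete laws, no weight on the derivative at the discrete sample is exact for every differentiable loss, and they relax the requirement to finite order. Kunes et al. (2023) leave open the problem of finding optimal estimators for a class of losses under a budget of evaluations.

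Three questions therefore remain:

- **Existence**: *Can discrete variables be reparameterized without bias?*
- **Optimality**: *What is the best estimator for a given number of passes?*
- **Limitations**: *What can real-valued relaxations achieve?*

There are two challenges. The first (**Ch1**) is that a real random variable with the moments of a finitely supported variable has the same support, so it cannot move continuously with the parameters. The second (**Ch2**) is that all coordinates share one pass. Relaxing one coordinate changes the derivatives of the others through the interactions in the loss, and a lower bound must cover every way of coordinating the relaxations.

We address Ch1 by placing the relaxed sample on a contour in the complex plane, where a smooth density can match all the moments. We address Ch2 with test losses whose gradients shrink when a query probes too many coordinates. This paper has three main contributions:

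- We construct an exact reparameterization for every real-analytic discrete computation graph (Theorem 1).
- For independent variables and holomorphic losses, we find the optimal estimator and the exact minimax constant (Theorems 2 and 3).
- We determine what real queries achieve for losses of bounded interaction order, polynomial losses and holomorphic losses (Theorems 4 and 5).

## 2 A General Relaxation Framework

The variables $X_1,\dots,X_d$ take values in a finite set $A\subset\mathbb R$ with at least two points. Let $I$ be the convex hull of $A$. Losses are real-valued at real points. Table 1 lists the main symbols, and all theorems are proved in Appendix A.

| Symbol | Description |
|---|---|
| $X$, $Y$ | Discrete sample and relaxed sample |
| $\Omega$ | Complex domain containing $I$ |
| $\varphi$, $\psi$ | Riemann map onto $\Omega$ and its inverse |
| $\omega$ | Law of one relaxed coordinate |
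| $\kappa$, $\ell$, $L$ | Probability flux, its functional and its total mass |
| $g$, $\hat g$ | Gradient of the expected loss and its estimate |
| $C^*$, $R_n$ | Optimal weight cost and minimax risk |

*Table 1: Main symbols.*

The idea is to preserve the expectation of every Taylor term of the loss. For independent coordinates, the expectation of a monomial factorizes. It is therefore enough that $\mathbb E Y_j^k=\mathbb E X_j^k$ for every $j$ and $k$. If $Y_j$ is real, this gives $\mathbb E\prod_{a\in A}(Y_j-a)^2=0$, and hence $Y_j\in A$. A complex $Y_j$ has no such restriction.

### 2.1 Relaxing One Variable

Call $\Omega\subset\mathbb C$ *admissible* if it is bounded, open, convex, symmetric about the real axis, and contains $I$. Let $\mathcal A(\Omega)$ be the functions that are holomorphic on $\Omega$ and continuous on $\overline\Omega$.

Let $\varphi$ be a conformal map from the unit disc onto $\Omega$ with $\varphi(0)\in I$ and $\varphi'(0)>0$, and let $\psi=\varphi^{-1}$. Both maps commute with conjugation and extend continuously to the closures. Let $m$ be the uniform probability measure on the unit circle. For a complex measure $\nu$ on $I$ of total mass one, define

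$$
p_\nu(\zeta)=\operatorname{Re}\int_I\frac{\zeta+\psi(t)}{\zeta-\psi(t)}\,d\nu(t),\qquad |\zeta|=1.
$$

**Lemma 1.** *For every $h\in\mathcal A(\Omega)$,*

$$
\int h(\varphi(\zeta))\,p_\nu(\zeta)\,dm(\zeta)=\int_I h\,d\nu .
$$

*If $\nu$ is a probability measure, then $p_\nu$ is strictly positive.*

For example, let $X\in\{-1,1\}$ have mean $\mu$, and let $\Omega$ be the disc of radius $R>1$. Draw $Y$ on the circle of radius $R$ with density

$$
1+2\operatorname{Re}\frac{\mu Y+1}{Y^2-1}
$$

relative to the uniform law. This density is positive and smooth in $\mu$, and $\mathbb E Y^k=\mathbb E X^k$ for all $k$.

### 2.2 Relaxing a Computation Graph

Suppose that $X_j=a$ with conditional probability $q_j(a\mid X_{<j};\theta)$, where $\theta$ lies in a closed ball $\Theta$. We call the graph *analytic* if two conditions hold. Each $q_j(a\mid\cdot\,;\cdot)$ is real-analytic near $I^{j-1}\times\Theta$, and $q_j$ is a probability vector at every point of this set.

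This covers sigmoid and softmax probabilities computed by networks with analytic activations. One-hot variables are covered by writing them as products of binary decisions.

Relaxed parents give their children complex probabilities. Lemma 1 applies to these as well.

**Theorem 1.** *Consider an analytic graph and an open set $\mathcal N\subset\mathbb C^d$ containing $I^d$. There is a continuously differentiable map $Y:\Theta\times[0,1]^d\to\mathcal N$ with the following property. For $U$ uniform on $[0,1]^d$ and every loss $f$ holomorphic on $\mathcal N$,*

$$
\mathbb E f(Y(\theta,U))=\mathbb E_\theta f(X),\qquad
\mathbb E\,\nabla_\theta\operatorname{Re}f(Y(\theta,U))=\nabla_\theta\mathbb E_\theta f(X).
$$

Every real-analytic loss on $I^d$ is holomorphic on some such $\mathcal N$. The sampler depends on the loss only through $\mathcal N$. It evaluates each $q_j$ once and inverts one scalar distribution function per variable.

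### 2.3 Measuring Efficiency

From now on, the $X_j$ are independent, and each has its own scalar parameter $\theta_j$. To simplify notation, they belong to the same differentiable family $q_\theta$, and we differentiate at a common value $\theta$. The estimators below extend coordinatewise to different laws. Define

$$
\kappa(t)=\partial_\theta\mathbb P_\theta(X_1>t),\qquad
\ell(u)=\int_I\kappa(t)u(t)\,dt,\qquad
L=\int_I|\kappa(t)|\,dt,
$$

and assume $L>0$. For a $\pm1$ variable parameterized by its mean, $\kappa=1/2$ and $L=1$. Since $\mathbb E h(X_1)=h(\min A)+\int_I h'(t)\mathbb P(X_1>t)\,dt$, the target is

$$
g_j:=\partial_{\theta_j}\mathbb E f(X)=\int_I\kappa(t)\,\mathbb E\,\partial_jf(t,X_{-j})\,dt. \tag{1}
$$

We consider three classes of losses:

- $\mathcal H(\Omega)$: losses holomorphic near $\overline\Omega^{\,d}$, with all $|\partial_jf|\le1$ on $\overline\Omega^{\,d}$.
- $\mathcal I_K$: sums of $C^1$ functions of at most $K$ coordinates each, with all $|\partial_jf|\le1$ on $I^d$.
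- $\mathcal P_K\subset\mathcal I_K$: polynomials of degree at most $K$, with the same bound.

Fix a class $\mathcal F$ and a set $Q$ of permitted values for each query coordinate. We use two criteria.

**Weight cost.** A *pathwise estimator* has the form $\hat g=\operatorname{Re}(W\nabla f(Y))$, where the random matrix $W$ and the random point $Y\in Q^d$ do not depend on $f$. Straight-through, Gumbel-Softmax and ReinMax have this form.

The cost of the estimator is $d^{-1}\mathbb E\|W\|_F^2$. For real $W$, this is its second moment per coordinate, averaged over the linear losses $\sum_j\pm y_j$. The usual reparameterization of a continuous location family has cost one. Let $C^*(\mathcal F,Q)$ be the supremum over $d$ of the infimum cost among pathwise estimators that are unbiased on $\mathcal F$.

**Minimax risk.** To compare with arbitrary algorithms, we use a stochastic first-order oracle (Nemirovski and Yudin 1983). A query $y\in Q^d$ returns the exact value $f(y)$ and a fresh random vector $Z$ with

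$$
\mathbb EZ=\nabla f(y),\qquad \mathbb E|Z_j|^2\le1\quad\text{for all }j.
$$

An algorithm makes $n$ queries. It may be randomized, adaptive, nonlinear and biased. The dimension-free minimax risk is

$$
R_n(\mathcal F,Q)=\sup_d\ \inf_{\text{algorithm}}\ \sup_{f\in\mathcal F,\ \text{oracle}}\ \frac1d\,\mathbb E\|\hat g-g\|^2 .
$$

## 3 Optimal Gradient Estimators

### 3.1 Complex Relaxations

Let $\Omega$ be admissible, and let $p=p_{q_\theta}$. Let $\omega$ be the law of $\varphi(\zeta)$ when $\zeta$ has density $p$. This is the harmonic measure of $\Omega$ seen from $X_1$.

Let $D$ be the Szegő function of $p$, given in the unit disc by

$$
\log D(\zeta)=\frac12\int\frac{\eta+\zeta}{\eta-\zeta}\log p(\eta)\,dm(\eta).
$$

Define

$$
u_*(z)=\int_I\frac{\kappa(t)\,dt}{D(\psi(z))\,D(\psi(t))\,\bigl(1-\psi(z)\psi(t)\bigr)},
\qquad V(\Omega)=\ell(u_*).
$$

The *harmonic estimator* draws $Y_1,\dots,Y_d$ independently from $\omega$, makes one query at $Y$, and returns

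$$
\hat g_j=\operatorname{Re}\bigl(\overline{u_*(Y_j)}\,Z_j\bigr). \tag{2}
$$

With exact gradients, $Z=\nabla f(Y)$.

**Theorem 2.** *The harmonic estimator is unbiased for every loss holomorphic near $\overline\Omega^{\,d}$. Its weight cost is*

$$
V(\Omega)=\int|u_*|^2\,d\omega=\max_{0\ne u\in\mathcal A(\Omega)}\frac{|\ell(u)|^2}{\int|u|^2\,d\omega}. \tag{3}
$$

*On $\mathcal H(\Omega)$, it satisfies $\mathbb E\hat g_j^2\le V(\Omega)$ for all $j$ and $d$.*

**Theorem 3.** *For every admissible $\Omega$,*

$$
C^*(\mathcal H(\Omega),\overline\Omega)=\lim_{n\to\infty}nR_n(\mathcal H(\Omega),\overline\Omega)=V(\Omega).
$$

Thus correlated relaxations, off-diagonal weights, exact function values, adaptivity and bias cannot improve the dimension-free constant.

For fair $\pm1$ variables and the disc of radius $R$, we have $D(\zeta)=\sqrt{1-R^{-4}}\,/(1-\zeta^2/R^2)$. Expanding the kernel gives

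$$
V=\frac1{1-R^{-4}}\sum_{k\ge0}R^{-4k}\left(\frac1{2k+1}-\frac{R^{-4}}{2k+3}\right)^2 .
$$

For $R=2$, this is less than $1.03$.

The estimator sees the loss only at random complex points. This also yields a guarantee in terms of Euclidean norms.

**Corollary 1.** *Suppose $|\operatorname{Im}z|\le\rho$ on $\Omega$. Let $f(y)=\int e^{\mathrm i\xi\cdot y}\,d\chi(\xi)$ for a finite complex measure $\chi$ on $\mathbb R^d$, and suppose*

$$
B:=\int\|\xi\|\,e^{\rho^2\|\xi\|^2}\,d|\chi|(\xi)<\infty .
$$

*With exact gradients, the harmonic estimator is unbiased and $\mathbb E\|\hat g\|^2\le\|u_*\|_\infty^2B^2$.*

### 3.2 Real Relaxations

Real queries suffice when the interaction order is bounded. Let $N=2K-1$. For $k=1,\dots,K$, put

$$
z_k=\sin\frac{(2k-1)\pi}{2N},\qquad s_k=z_k^2,\qquad
c_k=\prod_{l\ne k}\frac{s_l}{s_l-s_k}.
$$

The *alternating estimator* works as follows.

1. Draw an index $k$ with probability $|c_k|/(Nz_k)$. These numbers sum to one.
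2. Draw independent masks $B_j\sim\operatorname{Bernoulli}(s_k)$.
3. Independently for each $j$, draw $Y_j$ from the density $|\kappa|/L$ if $B_j=1$, and from $q_\theta$ otherwise.
4. Query $Y$ and return

$$
\hat g_j=(-1)^{k-1}\frac{NL}{z_k}\,B_j\operatorname{sign}(\kappa(Y_j))\,Z_j. \tag{4}
$$

**Theorem 4.** *The alternating estimator is unbiased on $\mathcal I_K$, and $\mathbb E\hat g_j^2\le(2K-1)^2L^2$. Moreover,*

$$
C^*(\mathcal I_K,I)=\lim_{n\to\infty}nR_n(\mathcal I_K,I)=(2K-1)^2L^2 .
$$

**Theorem 5.** *The following hold, with constants depending only on the family, $\theta$ and $\Omega$.*

*(a) As $K\to\infty$, the cost $C^*(\mathcal P_K,I)$ is $\Theta(K^2)$. So are the lower and upper limits in $n$ of $nR_n(\mathcal P_K,I)$.*

*(b) For admissible $\Omega$ and $Q=\overline\Omega\cap\mathbb R$,*

$$
C^*(\mathcal H(\Omega),Q)=\infty,\qquad
R_n(\mathcal H(\Omega),Q)=\Theta\!\left(\frac{\log^2n}{n}\right).
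$$

### 3.3 Theoretical Analysis of the Estimators

| Losses | Queries | Optimal weight cost | Minimax risk as $n\to\infty$ |
|---|---|---|---|
| Degree $K$ | Real | $\Theta(K^2)$ | $\Theta(K^2/n)$ |
| Interaction order $K$ | Real | $(2K-1)^2L^2$ | $\sim(2K-1)^2L^2/n$ |
| Holomorphic | Real | $\infty$ | $\Theta(\log^2 n/n)$ |
| Holomorphic | Complex | $V(\Omega)$ | $\sim V(\Omega)/n$ |

*Table 2: Optimal dimension-free guarantees.*

Table 2 explains why real relaxations stop at finite order. Exactness to degree $K$ costs order $K^2$, so exactness to all degrees has no dimension-free cost. Complex queries attain all degrees at a fixed cost.

**Limitations.** The complex construction requires analyticity, which excludes ReLU. Theorem 1 gives no dimension-free variance bound for deep graphs. The lower bounds on $R_n$ use gradient noise, whereas those on $C^*$ do not.

The constant $V(\Omega)$ is also large for thin domains. Consider $\pm1$ variables, suppose $|\operatorname{Im}z|\le\rho\le\pi/8$ on $\Omega$, and put $c=\pi/(4\rho)$. The argument of $\operatorname{sech}(cz)$ is then at most $\pi/4$ in absolute value. For $u(z)=\operatorname{sech}(cz)^{1/2}$, Lemma 1 gives $\int|u|^2d\omega\le\sqrt2\operatorname{sech}c$. Also $\ell(u)\ge\int_0^1e^{-ct/2}dt\ge1/c$. By (3), $V(\Omega)\ge e^c/(3c^2)$. Theorem 3 shows that this growth is unavoidable under both criteria.

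## 4 Related Work

Score-function estimators (Williams 1992) and their versions with relaxed control variates (Tucker et al. 2017; Grathwohl et al. 2018) are unbiased, but are not reparameterizations. Shekhovtsov (2021) analyzes the bias and variance of specific single-sample estimators. The closest work on exactness is that of Liu et al. (2023) and He and Wu (2026), which concerns finite order.

Rolfe (2017) and Vahdat et al. (2018) smooth discrete variables and invert the distribution function of the resulting mixture. Our sampler uses the same inversion, which can be differentiated implicitly (Figurnov et al. 2018), but our smoothing leaves the expected loss unchanged. For binary variables, the mixture of atoms and a uniform density in (4) is close to the piecewise-linear relaxation of Andriyash et al. (2018), who also use identity (1). The alternating coefficients are a form of the interpolation formula of Riesz (1914).

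Harmonic measure and the Szegő function are classical (Szegő 1939). Imaginary noise has been used to remove bias in measurement-error models (Stefanski 1989). Representing complex weights by positive measures on a complex domain is known in physics (Weingarten 2002; Salcedo 2007), and Lemma 1 is an instance of that idea. Laborieux and Zenke (2022) use holomorphic extensions to obtain exact gradients in equilibrium propagation. Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit 1995). To our knowledge, the exact reparameterization of discrete graphs and the optimal constants above are new.

## 5 Conclusion and Future Work

Discrete variables in analytic models can be reparameterized exactly by relaxing them into the complex plane. For independent variables, harmonic measure with a Szegő weight is optimal. On the real line, the optimal cost grows quadratically with the required order of exactness. It remains open to determine the optimal variance for dependent variables, and to choose the contour adaptively during training.

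## Appendix A: Proof of Theorems

### Proof of Lemma 1

Put $a_k=\int\psi^k\,d\nu$, so that $a_0=1$. Since $\psi(I)$ is a compact subset of $(-1,1)$, expanding the kernel gives the uniformly convergent series

$$
p_\nu(\zeta)=1+\sum_{k\ge1}\bigl(a_k\zeta^{-k}+\overline{a_k}\,\zeta^k\bigr).
$$

Hence $\int\zeta^kp_\nu\,dm=a_k$ for all $k\ge0$. This proves the identity when $h\circ\varphi$ is a polynomial. In general, $h\circ\varphi$ is a uniform limit of polynomials on the closed disc, so the identity extends.

If $\nu$ is a probability measure, then $p_\nu$ is a mixture of Poisson kernels and is strictly positive. ∎

### Proof of Theorem 1

Each $q_j$ extends holomorphically to a complex neighborhood of $I^{j-1}\times\Theta$. Its entries still sum to one, by the identity theorem.

**Choice of domains.** We choose ellipses $\Omega_d\supset\dots\supset\Omega_1$, in that order, with foci at the endpoints of $I$. Such ellipses can be arbitrarily close to $I$. Their Riemann maps $\varphi_j$ extend holomorphically across the unit circle.

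First choose $\Omega_d$ with $(\overline{\Omega_d})^d\subset\mathcal N$. Suppose $\Omega_j$ has been chosen, and write $p^{(j)}_\nu$ for the function of Lemma 1 on this domain. Among complex vectors $\nu\in\mathbb C^A$ with sum one, the condition $\min p^{(j)}_\nu>0$ defines an open set containing the probability simplex.

By compactness, we can choose $\Omega_{j-1}\subset\Omega_j$ so close to $I$ that $q_j(\cdot\mid y;\theta)$ is holomorphic and belongs to this open set for all $y\in(\overline{\Omega_{j-1}})^{j-1}$ and $\theta\in\Theta$.

**The sampler.** For $j=1,\dots,d$, let $\nu_j=q_j(\cdot\mid Y_{<j};\theta)$. Define $\alpha_j\in[0,2\pi]$ and $Y_j$ by

$$
\frac1{2\pi}\int_0^{\alpha_j}p^{(j)}_{\nu_j}(e^{\mathrm i\alpha})\,d\alpha=U_j,
\qquad Y_j=\varphi_j(e^{\mathrm i\alpha_j}).
$$

The integrand is smooth and strictly positive, and its average over the circle is one. The implicit function theorem shows inductively that $Y$ is continuously differentiable.

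**Exactness.** Put $f_d=f$ and

$$
f_{j-1}(y_{<j})=\sum_{a\in A}q_j(a\mid y_{<j};\theta)\,f_j(y_{<j},a).
$$

Each $f_j$ is holomorphic near $\overline{\Omega_1}\times\dots\times\overline{\Omega_j}$. Lemma 1 gives

$$
\mathbb E[f_j(Y_{\le j})\mid Y_{<j}]=f_{j-1}(Y_{<j}).
$$

Therefore $\mathbb Ef(Y)=f_0=\mathbb E_\theta f(X)$. The derivative of $f(Y(\theta,U))$ in $\theta$ is continuous on a compact set, so we may differentiate under the expectation. ∎

### Proof of Theorem 2

The function $\log p$ is real-analytic on the circle and invariant under conjugation. Its Fourier coefficients are therefore real and decay geometrically. It follows that $D$ is holomorphic and nonzero near the closed disc, is positive on $(-1,1)$, and satisfies $|D|^2=p$ on the circle. In particular, $u_*\in\mathcal A(\Omega)$, and $u_*$ is real at real points.

For $u\in\mathcal A(\Omega)$, Fubini's theorem and Cauchy's formula give

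$$
\int u\,\overline{u_*}\,d\omega
=\int_I\frac{\kappa(t)}{D(\psi(t))}\int\frac{u(\varphi(\zeta))D(\zeta)}{1-\psi(t)\overline\zeta}\,dm(\zeta)\,dt
=\ell(u). \tag{5}
$$

Taking $u=u_*$ gives the first equality in (3). Cauchy–Schwarz gives the second. Since $L>0$, the functional $\ell$ is nonzero on some polynomial, so $V(\Omega)>0$.

Apply (5) in coordinate $j$ and Lemma 1 in each other coordinate. By (1),

$$
\mathbb E\bigl[\overline{u_*(Y_j)}\,\partial_jf(Y)\bigr]=g_j .
$$

This proves unbiasedness. Conditioning on $Y$ and using $\mathbb E[|Z_j|^2\mid Y]\le1$ gives the second-moment bound. ∎

### Proof of Corollary 1

The integrability assumption makes $f$ entire, so Theorem 2 gives unbiasedness. The variables $\operatorname{Im}Y_j$ are independent, symmetric and bounded by $\rho$. Hence

$$
\mathbb E|e^{\mathrm i\xi\cdot Y}|^2\le\prod_j\cosh(2\rho\xi_j)\le e^{2\rho^2\|\xi\|^2}.
$$

Minkowski's inequality gives $\mathbb E\|\nabla f(Y)\|^2\le B^2$. The bound now follows from (2). ∎

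### A Common Lower Bound

All our lower bounds use losses of the form

$$
f_b(y)=F(s(y))\sum_{i=1}^db_ih(y_i),\qquad
s(y)=\frac1d\sum_{j=1}^dG(y_j),\qquad b\in\mathbb R^d .
$$

The functions $h,G,F$ do not depend on $d$. Write $u=h'$ and $v_j(y)=u(y_j)F(s(y))$. Then

$$
\partial_jf_b(y)=b_jv_j(y)+\frac{F'(s(y))G'(y_j)}{d}\sum_ib_ih(y_i). \tag{6}
$$

**Lemma 2.** *Let $(\mathcal F,Q)$ be one of the settings in Theorems 3–5. Suppose that $h$ and $G$ are $C^1$ on $Q$, and that $F$ is $C^1$ on the convex hull of $G(Q)$. Suppose there is a constant $M$ such that, for every $d$,*

1. *$f_b\in\mathcal F$ whenever $\|b\|_\infty\le1/M$;*
2. *$\sum_j|v_j(y)|^2\le d$ for every $y\in Q^d$.*

*Let $\gamma=\ell(u)F(\mathbb EG(X_1))$, and assume it is real and nonzero. Then $C^*(\mathcal F,Q)\ge\gamma^2$. For $0<\tau<1/M$,*

$$
R_n(\mathcal F,Q)\ge\frac{\gamma^2}{11/\tau^2+n/(1-M^2\tau^2)}. \tag{7}
$$

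*In particular, $\liminf_{n\to\infty}nR_n(\mathcal F,Q)\ge\gamma^2$.*

*Proof.*

**Step 1: The target.** The target for $f_b$ is $g=\Gamma b$, where

$$
\Gamma_{ji}=\sum_{a\in A}\partial_\theta q_\theta(a)\,\mathbb E f_{e_i}(a,X_{-j}),
$$

and $a$ occupies coordinate $j$. Changing one coordinate changes $s$ by $O(1/d)$, and $\sum_a\partial_\theta q_\theta(a)=0$. Thus $\Gamma_{ji}=O(1/d)$ for $i\ne j$.

The diagonal entries are equal. By the law of large numbers and bounded convergence, they tend to

$$
F(\mathbb EG(X_1))\sum_a\partial_\theta q_\theta(a)h(a)=\gamma .
$$

Consequently,

$$
\|\Gamma-\gamma\,\mathrm{Id}\|_F^2=o(d),\qquad \operatorname{tr}\Gamma=(\gamma+o(1))d. \tag{8}
$$

**Step 2: Weight cost.** Let $J_{ji}(y)=\partial_jf_{e_i}(y)$. By (6) and condition 2, $\|J(y)\|_F\le\sqrt d+O(1)$ uniformly on $Q^d$.

A pathwise estimator that is unbiased on $\mathcal F$ is unbiased on every $f_{e_i}$, by linearity. Therefore

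$$
|\operatorname{tr}\Gamma|=|\operatorname{Re}\mathbb E\operatorname{tr}(WJ(Y))|
\le(\mathbb E\|W\|_F^2)^{1/2}\bigl(\sqrt d+O(1)\bigr).
$$

Together with (8), this gives $C^*\ge\gamma^2$.

**Step 3: A prior and an oracle.** Draw the $b_j$ independently with density proportional to $(1-b_j^2/\tau^2)_+^3$. Put $\sigma^2=1-M^2\tau^2$. At a query $y$, reveal

$$
S=\sum_ib_ih(y_i),\qquad o_j=|v_j(y)|\,b_j+\sigma\xi_j\quad(1\le j\le d),
$$

where the $\xi_j$ are fresh independent real standard Gaussians. These data determine $f_b(y)=F(s(y))S$ and the vector

$$
Z_j=\frac{v_j(y)}{|v_j(y)|}\,o_j+\frac{F'(s(y))G'(y_j)}{d}\,S .
$$

The phase factor is taken to be one if $v_j(y)=0$. By (6), $\mathbb EZ=\nabla f_b(y)$. By condition 1 and scaling,

$$
\mathbb E|Z_j|^2=|\partial_jf_b(y)|^2+\sigma^2\le M^2\tau^2+\sigma^2=1.
$$

So this is a valid oracle. It suffices to bound the risk of an algorithm that receives $S$ and all the $o_j$.

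**Step 4: The posterior.** Let $d>2n$, and fix the internal randomness of the algorithm. Let $T$ be its transcript, with queries $y^1,\dots,y^n$.

Each query is determined by the preceding answers. Observing $S$ imposes at most two real linear constraints on $b$. Observing the $o_j$ multiplies the density by a Gaussian likelihood. By induction, using Fubini's theorem and Bayes' rule, the law of $b$ given $T$ is supported on an affine subspace of dimension at least $d-2n$. Its density on that subspace is proportional to

$$
\pi_T(b)=\prod_j\left(1-\frac{b_j^2}{\tau^2}\right)_+^3
\exp\left(-\frac1{2\sigma^2}\sum_{t,j}\bigl(o_j^t-|v_j(y^t)|b_j\bigr)^2\right).
$$

This function is $C^2$ and compactly supported. On the open cube $(-\tau,\tau)^d$, let $\Lambda=-\log\pi_T$. Its Hessian is diagonal, with nonnegative entries

$$
\frac{6(1+b_j^2/\tau^2)}{\tau^2(1-b_j^2/\tau^2)^2}+\frac1{\sigma^2}\sum_t|v_j(y^t)|^2 .
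$$

The prior expectation of the first term is

$$
\frac{35}{32}\cdot\frac6{\tau^2}\int_{-1}^1(1-x^4)\,dx=\frac{21}{2\tau^2}.
$$

Condition 2 therefore gives

$$
\mathbb E\operatorname{tr}\nabla^2\Lambda\le d\left(\frac{11}{\tau^2}+\frac n{\sigma^2}\right). \tag{9}
$$

**Step 5: Integration by parts.** Let $\hat b$ be any function of $T$. Let $P$ be the orthogonal projection onto the direction space of the affine subspace.

For a unit vector $e$ in that space, both $\partial_e(\langle b-\hat b,e\rangle\pi_T)$ and $\partial_e^2\pi_T$ integrate to zero over the subspace. Summing these identities over an orthonormal basis gives

$$
\mathbb E[\langle b-\hat b,P\nabla\Lambda\rangle\mid T]=\operatorname{tr}P\ge d-2n
$$

and

$$
\mathbb E[\|P\nabla\Lambda\|^2\mid T]=\mathbb E[\operatorname{tr}(P\nabla^2\Lambda)\mid T]
\le\mathbb E[\operatorname{tr}\nabla^2\Lambda\mid T].
$$

Taking expectations and using Cauchy–Schwarz and (9), we obtain

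$$
\mathbb E\|b-\hat b\|^2\ge\frac{(d-2n)^2}{d\,(11/\tau^2+n/\sigma^2)}.
$$

Apply this with $\hat b=\hat g/\gamma$. The $b_j$ are independent and centered, so (8) gives $\mathbb E\|g-\gamma b\|^2=o(d)$. The triangle inequality in $L^2$, followed by $d\to\infty$, proves (7). Letting $n\to\infty$ and then $\tau\to0$ gives the last claim. ∎

### Proof of Theorem 3

Theorem 2 gives $C^*\le V(\Omega)$. Averaging $n$ independent copies gives $R_n\le V(\Omega)/n$.

For the lower bound, let $H$ be the harmonic extension to $\Omega$ of the boundary values of $|u_*|^2$. It is strictly positive and symmetric about the real axis. Since $|u_*|^2$ is subharmonic and $\omega$ is a mixture of harmonic measures,

$$
|u_*|^2\le H\ \text{ on }\Omega,\qquad
\mathbb EH(X_1)=\int|u_*|^2\,d\omega=V(\Omega).
$$

Fix $t_0\in I$. Let $G_*$ be holomorphic on $\Omega$, with real part $H$ and with $G_*(t_0)$ real. The function $\overline{G_*(\bar z)}$ has the same properties, so it equals $G_*$. Thus $G_*$ is real at real points.

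For $0<r<1$, put

$$
u(z)=u_*(t_0+r(z-t_0)),\qquad
G(z)=G_*(t_0+r(z-t_0)),\qquad
F(s)=s^{-1/2}.
$$

Let $h$ be the primitive of $u$ that vanishes at $t_0$. By convexity, $h$ and $G$ are holomorphic near $\overline\Omega$. The convex hull of $G(\overline\Omega)$ is a compact subset of the open right half-plane, where $F$ is holomorphic.

Hence $f_b$ is holomorphic near $\overline\Omega^{\,d}$ and real at real points. By (6), condition 1 of Lemma 2 holds. Condition 2 holds because

$$
\frac1d\sum_j|v_j(y)|^2=\frac{d^{-1}\sum_j|u(y_j)|^2}{|s(y)|}
\le\frac{\operatorname{Re}s(y)}{|s(y)|}\le1 .
$$

Finally, as $r\uparrow1$,

$$
\gamma^2=\frac{\ell(u)^2}{\mathbb EG(X_1)}\longrightarrow\frac{V(\Omega)^2}{V(\Omega)}=V(\Omega).
$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 4

Define

$$
F_K(s)=\frac{\sin(N\arcsin\sqrt s)}{\sqrt s}.
$$

Since $N=2K-1$ is odd, $F_K$ is a polynomial of degree $K-1$. It satisfies

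$$
F_K(0)=N,\qquad F_K(s_k)=\frac{(-1)^{k-1}}{z_k},\qquad
sF_K(s)^2\le1\ \text{ on }[0,1]. \tag{10}
$$

The $c_k$ are the Lagrange weights for evaluation at zero, and $c_k$ has sign $(-1)^{k-1}$. Interpolating $F_K$ gives

$$
\sum_k|c_k|/z_k=N. \tag{11}
$$

Thus the sampling probabilities sum to one.

**Upper bound.** Let $\nu_s=(1-s)q_\theta+s|\kappa(t)|\,dt/L$, and put

$$
\Phi_j(s)=\int_I\kappa(t)\int\partial_jf(t,y_{-j})\,d\nu_s^{\otimes(d-1)}(y_{-j})\,dt .
$$

By (1), $\Phi_j(0)=g_j$. For $f\in\mathcal I_K$, each term of $\partial_jf$ depends on at most $K-1$ other coordinates. Hence $\Phi_j$ is a polynomial of degree at most $K-1$.

Given $k$, the mean of (4) is $(-1)^{k-1}Nz_k\Phi_j(s_k)$. Therefore

$$
\mathbb E\hat g_j=\sum_kc_k\Phi_j(s_k)=g_j .
$$

Given $k$, the weight multiplying $Z_j$ has second moment $N^2L^2s_k/z_k^2=N^2L^2$. This proves all the upper bounds.

**Lower bound.** Fix $0<\varepsilon<L$. Approximating $\operatorname{sign}\kappa$ in $L^1(I)$, choose a smooth real $u$ with $|u|\le1$, $u=0$ on $A$, and $\ell(u)\ge L-\varepsilon$.

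Let $h'=u$, $G=u^2$ and $F=F_K$. Expanding $F_K(s(y))$ shows that $f_b$ has interaction order at most $K$. Condition 1 of Lemma 2 follows from (6). Condition 2 follows from (10), since $s(y)\in[0,1]$ and $d^{-1}\sum_jv_j^2=sF_K(s)^2$.

As $G=0$ on $A$, we have $\gamma=N\ell(u)$. Apply Lemma 2 and let $\varepsilon\to0$. ∎

### Proof of Theorem 5

Let $Q$ be the real query interval. There is a real polynomial $u$ that vanishes on $A$ and has $\ell(u)\ne0$. Otherwise $\kappa(t)\prod_{a\in A}(t-a)$ would be orthogonal on $I$ to all polynomials, contradicting $L>0$.

Normalize $u$ so that $\max_Q|u|=1$, and let $r$ be its degree. For $k\ge1$, take $h'=u$, $G=u^2$ and $F=F_k$. Then $f_b$ is a polynomial of degree at most $2rk$. By (10), condition 2 of Lemma 2 holds, and

$$
\gamma^2=(2k-1)^2\ell(u)^2. \tag{12}
$$

**Part (a).** Take $k=\lfloor K/(2r)\rfloor$. Condition 1 follows from (6), so Lemma 2 and (12) give the lower bounds. The upper bounds follow from Theorem 4, since $\mathcal P_K\subset\mathcal I_K$.

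**Part (b), lower bounds.** Up to sign, $zF_k(z^2)$ is the Chebyshev polynomial of degree $2k-1$. Its three-term recurrence shows that the absolute values of its coefficients sum to at most $3^{2k-1}$. Hence $F_k$ and $F_k'$ grow at most exponentially in $k$ on any bounded set.

By (6), condition 1 holds for $\mathcal H(\Omega)$ with $M=M_0^k$, where $M_0>1$ does not depend on $k$. Since $k$ is arbitrary, (12) gives $C^*=\infty$.

For large $n$, take

$$
k=\left\lfloor\frac{\log n}{2\log M_0}\right\rfloor,\qquad \tau=\frac1{2M_0^k}.
$$

The denominator in (7) is at most $46n$. Thus $R_n\ge c\log^2n/n$ for some $c>0$.

**Part (b), upper bound.** The definitions of $\nu_s$ and $\Phi_j(s)$ make sense for complex $s$, and $\Phi_j$ is a polynomial. Since $p_{\nu_0}>0$, there is $\lambda\in(0,1]$, independent of $d$, such that $p_{\nu_s}>0$ whenever $|s|\le2\lambda$.

For such $s$, Lemma 1 lets us replace each factor $\nu_s$ in $\Phi_j(s)$ by a probability measure on $\partial\Omega$. Hence $|\Phi_j(s)|\le L$ for $f\in\mathcal H(\Omega)$. By Cauchy's estimates, $\Phi_j(\lambda s)$ differs on $[0,1]$ from its Taylor polynomial of degree $K-1$ at zero by at most $L2^{1-K}$.

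Run the alternating estimator with mask probability $\lambda s_k$, and multiply (4) by $1/\lambda$. Its mean is $\sum_kc_k\Phi_j(\lambda s_k)$, and its second moment is at most $N^2L^2/\lambda$. By (11), $\sum_k|c_k|\le N$, so its bias is at most $NL2^{1-K}$.

Averaging $n$ copies with $K=\lceil\log_2n\rceil$ gives

$$
R_n\le N^2L^2\left(\frac1{\lambda n}+\frac4{n^2}\right)=O\!\left(\frac{\log^2n}{n}\right).
$$

This matches the lower bound. ∎
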